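\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\FPR}{FPR}

\begin{document}
\title{The exact Berry-Esseen rate for the studentized slope,\\ with application to model-free screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
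\maketitle

\begin{abstract}
We study the least squares slope studentized by White's variance estimator, without any regression model. We bound its Kolmogorov distance to the Gaussian law from above and from below by the same explicit functional of the distribution. The bounds are non asymptotic, and they match up to numerical constants and a term of order $n^{-1/2}$. They yield necessary and sufficient conditions for every rate $n^{-a}$ with $0<a\le 1/2$. In particular, the rate is $n^{-1/2}$ as soon as the regressor and its product with the error have a third moment. This answers a question of Dedecker, Taupin and Tocquet, who obtained $n^{-1/2}\log n$ with twelve moments and asked whether six are enough. The two-sided bounds extend to any coefficient of a multiple regression, and they give the order of the worst-case error in the False Positive Rate of marginal screening.
\end{abstract}

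\tableofcontents

\section{Introduction, objectives and notations}

Consider a response $Y$ and non constant explanatory variables $X^{(1)},\dots,X^{(p)}$, all square integrable and observed through $n$ independent copies. The aim of screening is to recover
$$
\M^*=\{j\,;\ \Cov(X^{(j)},Y)\neq0\}
$$
from marginal statistics. Write $\hat\tau_j$ for the least squares slope of $Y$ on $X^{(j)}$, and $\hat v_j$ for White's estimator \cite{W} of its asymptotic variance. For a level $q\in(0,1)$, Dedecker, Taupin and Tocquet \cite{DTT} analyse the rule
\begin{equation}\label{rule}
\widehat\M=\Big\{j\,;\ \frac{\sqrt n\,|\hat\tau_j|}{\sqrt{\hat v_j}}\ge\gamma\Big\},\qquad \gamma=\Phi^{-1}(1-q/2),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. Two guarantees are sought. The Sure Screening Property (SSP) requires that $\PP(\M^*\subset\widehat\M)$ be close to $1$. The False Positive Rate
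$$
\FPR(q)=\E\bigg[\frac{|{\M^*}^c\cap\widehat\M|}{|{\M^*}^c|}\bigg]
$$
should be close to $q$.

The second guarantee rests on the normal approximation of $T_n=\sqrt n(\hat\tau-\tau)/\sqrt{\hat v}$ for a single couple $(X,Y)$ with population slope $\tau$. Let $\Delta_n$ be the Kolmogorov distance between the law of $T_n$ and $\Phi$. The main result of \cite{DTT}, Proposition 2.1, gives $\Delta_n=O(n^{-1/2}\log n)$ when $X$ and $Y$ have moments of order $12$. With moments of order $6$ its authors indicate the rate $n^{-1/5}\log n$, and they ask whether $n^{-1/2}\log n$ is still true.

Our objective is to identify the order of $\Delta_n$ itself. Let $\tilde X$ be the centered regressor and $\varepsilon$ the error of the population regression. Assuming only that the asymptotic variance is positive and finite, we prove that
$$
c\,(\alpha_n+\beta_n+\eta_n)\le\Delta_n+\eta_n\le C\,(\alpha_n+\beta_n+\eta_n).
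$$
Here $c$ and $C$ are numerical constants, $\alpha_n$ and $\beta_n$ are built from truncated moments of $\tilde X$ and $\tilde X\varepsilon$, and $\eta_n$ is an explicit multiple of $n^{-1/2}$. The same statement holds for $|T_n|$, without $\beta_n$. It follows that the question of \cite{DTT} has a positive answer, even without the logarithm, and that six moments cannot be replaced by fewer.

Let us situate this result. The ratio $T_n/\sqrt n$ is a smooth function of empirical moments of degree at most four. The delta method bounds of Pinelis and Molzon \cite{PM}, which build on Chen and Shao \cite{CS}, therefore already remove the logarithm under twelve moments. Upper bounds for classes of studentized statistics are given in \cite{WJZ}. Least squares with the sandwich variance is treated in growing dimension in \cite{KRW,CKR}, for covariates with at least four moments. Results of the precision we are looking for are classical for sums \cite{I,H}. For Student's statistic, the optimal Berry-Esseen bound is due to Bentkus and G\"otze \cite{BG}. The closest work to ours is that of Hall and Wang \cite{HW}, who found the exact rate for Student's statistic, up to order $n^{-1/2}$, for a fixed law in the domain of attraction of the normal law.

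These results do not transfer to $T_n$, because $\hat v$ is computed from residuals. Points of high leverage create an error of their own, which can dominate (see Section \ref{sec4}). They can also act on $|T_n|$ in the opposite direction to large values of $\tilde X\varepsilon$, so a lower bound has to exclude a cancellation between the two effects. We exclude it by constructing one test function on which both effects have the same sign. The idea that the error is the sum of the effects of single observations comes from the leading term approach of \cite{H,HW}. In the upper bound we compare $T_n$ with a sum through a random interval, as in \cite{CS}, and we control this interval by cutting the sample into a few blocks, a device also used by Jirak \cite{J}.

Section \ref{sec2} states the bounds for $T_n$. Section \ref{sec3} applies them to the rule \eqref{rule}. Section \ref{sec4} gives examples, and Section \ref{sec5} contains the proofs.

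Throughout, $N$ is a standard Gaussian variable independent of the data, and $\varphi$ is its density. The Euclidean norm is $|\cdot|$ and the $\mathbb L^s$ norm is $\|\cdot\|_s$. The letters $c$ and $C$ stand for positive numerical constants that may change from line to line.

\section{Two-sided Berry-Esseen bounds for the studentized slope}\label{sec2}

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a square integrable couple $(X,Y)$ with $\Var(X)>0$. Put
$$
\tilde X=X-\E X,\qquad \tau=\frac{\Cov(X,Y)}{\Var(X)},\qquad \varepsilon=Y-\E Y-\tau\tilde X,
$$
and assume that $0<\|\tilde X\varepsilon\|_2<\infty$. Let $\hat X_i=X_i-n^{-1}\sum_kX_k$, and let $\hat\varepsilon_i$ be the least squares residuals. Then $\hat v=n\sum_i\hat X_i^2\hat\varepsilon_i^2/(\sum_i\hat X_i^2)^2$ and
\begin{equation}\label{Tn}
T_n=\frac{\sqrt n(\hat\tau-\tau)}{\sqrt{\hat v}}=\frac{\sum_{i}\hat X_i\varepsilon_i}{\big(\sum_{i}\hat X_i^2\hat\varepsilon_i^2\big)^{1/2}}.
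\end{equation}
In degenerate samples we use the last ratio, with $0/0=0$ and $s/0=\pm\infty$ according to the sign of $s\ne0$. The same convention applies to \eqref{rule}, with $Y_i$ in place of $\varepsilon_i$. We consider the two distances
$$
\Delta_n=\sup_{x\in\R}|\PP(T_n\le x)-\Phi(x)|,\qquad
\Delta_n^*=\sup_{x>0}\big|\PP(|T_n|\ge x)-\PP(|N|\ge x)\big| .
$$

The bounds involve the standardized variables
$$
U=\frac{\tilde X}{\|\tilde X\|_2},\qquad V=\frac{\|\tilde X\|_2\,\varepsilon}{\|\tilde X\varepsilon\|_2},\qquad Z=UV,\qquad R=\max(|U|,|Z|).
$$
Thus $U$, $V$ and $Z$ are centered, $\E U^2=\E Z^2=1$ and $\E R^2\le2$. Let $\delta\in(0,1/2]$ be a numerical constant, fixed in Section \ref{sec5}. Choose any $b\ge1$ such that
\begin{equation}\label{defb}
\E(R^2\ind_{R>b})\le\delta ,
\end{equation}
which is always possible, and set
\begin{equation}\label{defeta}
\kappa=1+\|V\|_2,\qquad \eta_n=\frac{b+\kappa}{\sqrt n}.
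\end{equation}
For $n\ge b^2$, write $\E_n(\cdot)=\E(\,\cdot\,\ind_{R\le\sqrt n})$, $\sigma_n^2=\E_nZ^2$, $\nu_n^2=\E_nU^2$ and
$$
m_1=\frac{\sqrt n\,\E_nZ}{\sigma_n},\qquad
m_2=\frac{\E_n(ZU^2)}{\sqrt n\,\sigma_n\nu_n^2},\qquad
m_3=\frac{\E_nZ^3}{\sqrt n\,\sigma_n^3}.
$$
The two quantities that govern the rate are
\begin{equation}\label{defalpha}
\alpha_n=n\,\E\min\Big(1,\frac{R^4}{n^2}\Big),\qquad \beta_n=|m_3-6m_1|+|m_3-3m_2| .
\end{equation}

We begin with two lemmas. The first is a one-term expansion, which needs no smoothness of the law.

\begin{Lemma}\label{expansion}
Let $P_n(x)=\frac16(m_3-6m_1)+\frac13(m_3-3m_2)x^2$. For $n\ge b^2$,
$$
\sup_{x\in\R}\big|\PP(T_n\le x)-\Phi(x)-P_n(x)\varphi(x)\big|\le C(\alpha_n+\eta_n).
$$
\end{Lemma}

The second shows that the remainder $\alpha_n$ is really present.

\begin{Lemma}\label{test}
There is an even function $g\in C_c^\infty(\R)$, depending neither on $n$ nor on the law of $(X,Y)$, such that for $n\ge b^2$, with $g(\pm\infty)=0$,
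$$
\E g(T_n)-\E g(N)\ge c\,\alpha_n-C\eta_n .
$$
\end{Lemma}

Together they give our main result.

\begin{Theorem}\label{main}
For every law of $(X,Y)$ as above and every $n\ge b^2$,
\begin{align}
c\,(\alpha_n+\beta_n+\eta_n)&\le\Delta_n+\eta_n\le C\,(\alpha_n+\beta_n+\eta_n),\label{main1}\\
c\,(\alpha_n+\eta_n)&\le\Delta_n^*+\eta_n\le C\,(\alpha_n+\eta_n).\label{main2}
\end{align}
\end{Theorem}

As in \cite{HW}, the theorem does not describe the error below the order $n^{-1/2}$. Its upper half contains a bound in terms of Lyapunov ratios.

\begin{Corollary}\label{BE}
For every $n\ge1$, $\Delta_n\le C\,\E\big[R^2\min(1,R/\sqrt n)\big]+C\kappa/\sqrt n$. In particular,
\begin{equation}\label{third}
\Delta_n\le\frac C{\sqrt n}\left(\frac{\|\tilde X\varepsilon\|_3^3}{\|\tilde X\varepsilon\|_2^3}+\frac{\|\tilde X\|_3^3}{\|\tilde X\|_2^3}+\frac{\|\tilde X\|_2\|\varepsilon\|_2}{\|\tilde X\varepsilon\|_2}\right).
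\end{equation}
\end{Corollary}

The right hand side of \eqref{third} is finite when $X$ and $Y$ have six moments, which settles the question of \cite{DTT}. Three moments are enough if $\varepsilon$ is independent of $X$. If $X$ and $Y$ have a moment of order $s\in[4,6]$, the first bound gives $\Delta_n=O(n^{-(s-4)/4})$. Using the lower half as well, we can characterize each rate.

\begin{Corollary}\label{iff}
Fix the law of $(X,Y)$ and $a\in(0,1/2]$. Consider the condition
\begin{equation}\label{tail}
\PP(|\tilde X|>t)+\PP(|\tilde X\varepsilon|>t)=O(t^{-2-2a})\qquad\text{as }t\to\infty .
\end{equation}
\begin{enumerate}
\item $\Delta_n^*=O(n^{-a})$ if and only if \eqref{tail} holds.
\item For $a<1/2$, $\Delta_n=O(n^{-a})$ if and only if \eqref{tail} holds.
\item $\Delta_n=O(n^{-1/2})$ if and only if \eqref{tail} holds with $a=1/2$ and both $\E(Z^3\ind_{R\le t})$ and $\E(ZU^2\ind_{R\le t})$ are bounded functions of $t$.
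\end{enumerate}
\end{Corollary}

Finally, the intercept may be replaced by a vector $W\in\R^d$ of control variables. We assume that its first coordinate is $1$ and, after a linear change of coordinates, that $\E WW^T=I_d$. In this setting let
$$
\tilde X=X-\E(XW)^TW,\qquad\tau=\frac{\E(\tilde XY)}{\E\tilde X^2},\qquad\varepsilon=Y-\E(YW)^TW-\tau\tilde X .
$$
Let $\hat X_i$ be the sample residuals of $X$ on $W$, and $\hat\varepsilon_i$ those of $Y$ on $(X,W)$. Then \eqref{Tn} is White's statistic for the coefficient of $X$ in the multiple regression. Let $\pi_n$ be the probability that $\hat\Sigma=n^{-1}\sum_iW_iW_i^T$ has an eigenvalue smaller than $1/2$.

\begin{Theorem}\label{multiple}
In this setting, assume that $0<\|\tilde X\varepsilon\|_2<\infty$, and replace \eqref{defeta} by
$$
\kappa=\|UW\|_2\,(1+\|VW\|_2),\qquad\eta_n=\frac{b+\kappa}{\sqrt n}+\pi_n .
$$
If $\kappa<\infty$, then Lemmas \ref{expansion} and \ref{test}, Theorem \ref{main} and Corollary \ref{iff} remain true, with constants $c$ and $C$ that do not depend on $d$.
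\end{Theorem}

\section{Theoretical guarantees for screening}\label{sec3}

We return to the rule \eqref{rule}, and assume that each couple $(X^{(j)},Y)$ satisfies the conditions of Section \ref{sec2}. An index $j$ marks the quantities attached to this couple.

\subsection{Sure Screening Property}

Let $\vartheta_j=\Cov(X^{(j)},Y)/\|\tilde X^{(j)}\varepsilon^{(j)}\|_2$ be the standardized signal of the $j$-th variable.

\begin{Proposition}\label{SSP}
For every $n\ge1$ and $q\in(0,1)$,
$$
\PP(\M^*\subset\widehat\M)\ge1-\frac Cn\sum_{j\in\M^*}\bigg[b_j^2+\frac{(1+\gamma)^2}{\vartheta_j^2}\Big(1+\frac{\kappa_j^2}n\Big)\bigg].
$$
\end{Proposition}

For a fixed law with four moments, the failure probability is thus $O(|\M^*|/n)$. Proposition 3.1 of \cite{DTT} gives $O(|\M^*|n^{-1/2}\log n)$ with six moments. That bound decays faster in the signals $\vartheta_j$, and faster rates under higher moments are also discussed in \cite{DTT}.

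\subsection{Exact order of the error in the False Positive Rate}

Assume that ${\M^*}^c$ is not empty. Let $\bar\alpha_n$ and $\bar\eta_n$ be the averages of $\alpha_{n,j}$ and $\eta_{n,j}$ over $j\in{\M^*}^c$.

\begin{Proposition}\label{propFPR}
If $n\ge b_j^2$ for all $j\in{\M^*}^c$, then
$$
c\,\bar\alpha_n-C\bar\eta_n\le\sup_{0<q<1}|\FPR(q)-q|\le C(\bar\alpha_n+\bar\eta_n).
$$
Moreover, for every $n$, this supremum is at most the average over $j\in{\M^*}^c$ of the right hand side of \eqref{third}.
\end{Proposition}

The lower bound concerns the worst level $q$, not each fixed level. It shows that the errors due to different heavy tailed variables cannot offset each other at all levels.

\section{Examples}\label{sec4}

Below, $B$ and $B'$ are independent symmetric signs, independent of the other variables used in the construction. In every example $\tau=0$, $\tilde X=X$ and $\varepsilon=Y$. We write $\asymp$ for sequences of the same order as $n\to\infty$.

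\paragraph{Six moments are needed.} Let $X$ be symmetric with $\PP(|X|>t)=t^{-s}$ for $t\ge1$, where $4<s<6$, and let $Y=BX$. Both variables have all moments of order less than $s$. Here $|\tilde X\varepsilon|=X^2$ and $\beta_n=0$, so Theorem \ref{main} gives $\Delta_n\asymp n^{-(s-4)/4}$.

\paragraph{Leverage alone can set the rate.} Take the same $X$ with $2<s<3$, and $Y=B/X$. Then $\tilde X\varepsilon=B$, so the self-normalized sum of the $\tilde X_i\varepsilon_i$ converges at rate $n^{-1/2}$. Yet $\Delta_n\asymp n^{-(s-2)/2}$. The bound of \cite{BG} is therefore false for $T_n$, and the second ratio in \eqref{third} cannot be deleted.

\paragraph{The two distances can have different orders.} Let $\PP(A>t)=t^{-3}$ for $t\ge1$, $X=B$ and $Y=B(A-3/2)$. Then $\alpha_n$, $m_1$ and $m_2$ are $O(n^{-1/2})$, whereas $m_3\asymp n^{-1/2}\log n$. Hence $\Delta_n\asymp n^{-1/2}\log n$ and $\Delta_n^*=O(n^{-1/2})$.

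\paragraph{The rate $n^{-1/2}$ is optimal for bounded variables.} Let $X=B$ and $Y=BA$, where $A$ is bounded, $\E A=0$, $\E A^2=1$ and $\E(A^2\ind_{|A|>2})\le\delta$. These conditions allow $\E A^3$ to be arbitrarily large: put mass $\delta/t^2$ at a large point $t$ and the rest in $[-2,2]$. We have $b=\kappa=2$, and $\beta_n=2|\E A^3|/\sqrt n$ for large $n$. By \eqref{main1}, $\Delta_n\asymp n^{-1/2}$ once $\E A^3$ is large enough.

\paragraph{The third ratio in \eqref{third} cannot be deleted.} Let $A$ be Bernoulli with parameter $1/2$, $X=\sqrt2AB$ and $Y=\sqrt2(1-A+A/n)B'$. The first two ratios in \eqref{third} do not depend on $n$. The normalized sums of the $X_i$ and of the $Y_i$ converge to independent standard Gaussian variables $N_1$ and $N_2$, while $\sum_iX_iY_i$ and $\sum_iX_i^2Y_i^2$ tend to $0$ in probability. The numerator and the squared denominator of \eqref{Tn} then converge jointly to $-N_1N_2$ and $N_1^2+N_2^2$. The limit of $|T_n|$ is almost surely smaller than $|N_1|$, so $\Delta_n$ does not tend to $0$.

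\section{Proofs}\label{sec5}

Except in the proof of Corollary \ref{iff}, $O(t)$ denotes a quantity bounded in absolute value by $Ct$. The constants in the proofs of the lemmas do not depend on $\delta\in(0,1/2]$. We require $\delta$ to be small in two places: Step 2 of Subsection \ref{proofexp}, and the end of Subsection \ref{prooftest}.

\subsection{Known results and preliminary lemmas}

We use two inequalities of Esseen, see \cite[Chapters III and V]{P}.

\begin{Theorem}[Esseen's inequalities]\label{Esseen}
Let $\zeta$ have distribution function $F$ and characteristic function $f$, and let $a>0$. Let $F_1$ be a function of bounded variation with a bounded derivative, with limits $0$ at $-\infty$ and $1$ at $+\infty$, and with Fourier-Stieltjes transform $f_1$. Then
$$
\sup|F-F_1|\le C\int_{-a}^a\frac{|f(t)-f_1(t)|}{|t|}\,dt+\frac{C\sup|F_1'|}a .
$$
Moreover, for every $l\ge0$, $\ \sup_y\PP(|\zeta-y|\le l)\le C(l+1/a)\int_{-a}^a|f(t)|\,dt$.
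\end{Theorem}

\begin{Lemma}\label{sums}
Let $n\ge4$ and let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d. and centered, with $n\E\zeta^2=1$, $k_3=n\E\zeta^3$ and $k_4=n\E\zeta^4<\infty$. Let $\theta>0$ satisfy $n\E(\zeta^2\ind_{|\zeta|>\theta})\le1/4$. Then
\begin{equation}\label{edge}
\sup_y\Big|\PP\Big(\sum_{i=1}^n\zeta_i\le y\Big)-\Phi(y)+\frac{k_3}6(y^2-1)\varphi(y)\Big|\le C(k_4+\theta).
\end{equation}
For every set $I$ of at least $n/6$ indices and every $l\ge0$,
\begin{equation}\label{conc}
\sup_y\PP\Big(\Big|\sum_{i\in I}\zeta_i-y\Big|\le l\Big)\le C(l+\theta).
\end{equation}
\end{Lemma}

\begin{proof}
Let $f$ be the characteristic function of $\zeta$, and let $|t|\le1/\theta$. Since $\theta^2\ge3/(4n)$, we have $t^2/(2n)<1$. The inequality $|e^{iz}-1-iz+z^2/2|\le\min(|z|^3/6,z^2)$ gives $|f(t)-1+t^2/(2n)|\le(\frac16+\frac14)t^2/n$. Hence $|f(t)|\le e^{-t^2/(12n)}$, and \eqref{conc} follows from Theorem \ref{Esseen}.

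We have $k_3^2\le k_4$ and $1/n\le k_4$, so in \eqref{edge} we may assume $k_4\le1$. With $\psi(t)=e^{-t^2/(2n)}$,
$$
\Big|f-\psi-\frac{k_3(it)^3}{6n}\Big|\le\frac{Ck_4t^4}n,\qquad
|f^n-\psi^n-n\psi^{n-1}(f-\psi)|\le n^2|f-\psi|^2e^{-t^2/24}.
$$
As $|\psi^{n-1}-\psi^n|\le t^2\psi^{n-1}/n$, we obtain
$$
\big|f^n(t)-e^{-t^2/2}\big(1+k_3(it)^3/6\big)\big|\le Ck_4(t^4+t^8)e^{-t^2/24}.
$$
Theorem \ref{Esseen} with $a=1/\theta$ gives \eqref{edge}.
\end{proof}

\begin{Lemma}\label{weight}
Let $(f_i,w_i)_{i\le n}$ be independent copies of $(f,w)$, where $f$ is real and $w$ is a square integrable vector. Assume that $|f|\le K$ and $n|\E f|+n\E f^2\le K$. Let $I,J\subset\{1,\dots,n\}$ and $\Psi=\exp|\sum_{i\in J}f_i|$. Then, with $C_K$ depending only on $K$,
$$
\E\Psi\le C_K,\quad\ \E\Big[\Psi\sum_{i\in I}|w_i|^2\Big]\le C_Kn\E|w|^2,\quad\ \E\Big[\Psi\Big|\sum_{i\in I}w_i\Big|^2\Big]\le C_K\big(n\E|w|^2+n^2|\E w|^2\big).
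$$
\end{Lemma}

\begin{proof}
Since $e^{|t|}\le e^t+e^{-t}$, it suffices to treat $\prod_{i\in J}e^{f_i}$ in place of $\Psi$. We have $\E e^f\le1+C_K/n$ and $\E(|w|^2e^f)\le C_K\E|w|^2$. By the Cauchy-Schwarz inequality, $|\E(we^f)|\le|\E w|+C_K\|w\|_2/\sqrt n$. Expand the square and factorize each term by independence.
\end{proof}

\subsection{Normalization and removal of the estimated intercept}\label{norm}

We work in the setting of Theorem \ref{multiple}. The case of the simple slope is $d=1$ and $W=1$, for which $\pi_n=0$ and the two definitions of $\kappa$ and $\eta_n$ agree. Let $n\ge b^2$, so that $\sigma_n^2,\nu_n^2\in[1/2,1]$ and $b^2/n\le\eta_n$. Define
\begin{equation}\label{scaled}
u_i=\frac{U_i}{\nu_n\sqrt n},\qquad e_i=\frac{\nu_nV_i}{\sigma_n},\qquad\xi_i=u_ie_i=\frac{Z_i}{\sigma_n\sqrt n},\qquad r_i=\frac{R_i}{\sqrt n}.
\end{equation}
We drop the index for a generic copy, and use bold letters for vectors of $\R^n$. A prime on $\xi$, $u$ or $r$ means multiplication by $\ind_{r\le1}$. Then $r\le\max(|\xi|,|u|)\le2r$, $\alpha_n=n\E\min(1,r^4)\le2$ and
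\begin{equation}\label{moments}
n\E\xi'^2=n\E u'^2=1,\qquad n\E\xi'=m_1,\qquad n\E(\xi'u'^2)=m_2,\qquad n\E\xi'^3=m_3 .
\end{equation}

\begin{Lemma}\label{small}
We have
\begin{gather}
\alpha_n^2+m_1^2+m_2^2+m_3^2\le C(\delta\alpha_n+b^2/n),\label{squares}\\
\PP(|\bxi|<1/2)+\PP(|\bu|<1/2)\le Cb^2/n.\label{lowtail}
\end{gather}
\end{Lemma}

\begin{proof}
Split according to whether $R\le b$ or $R>b$. By \eqref{defb} and the Cauchy-Schwarz inequality,
$$
\alpha_n\le2b^2/n+\delta,\qquad|m_2|+|m_3|\le Cn\E r'^3\le C\big(b/\sqrt n+\sqrt{\delta\alpha_n}\big).
$$
Since $\E\xi=0$, we also have $|m_1|\le2n\E(r\ind_{r>1})\le2\sqrt{\delta\alpha_n}$. This proves \eqref{squares}. The sums $\sum_i\xi_i^2\ind_{R_i\le b}$ and $\sum_iu_i^2\ind_{R_i\le b}$ have mean at least $1/2$ and variance at most $Cb^2/n$. Chebyshev's inequality gives \eqref{lowtail}.
\end{proof}

Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the $d$ observed control variables. Put $\hat\bu=\bu-\Pi\bu$, $\hat\be=\be-\Pi\be$, $a_i=\hat u_i\hat e_i$ and $h_i=\hat u_i^2/|\hat\bu|^2$, with $\bh=0$ if $\hat\bu=0$. With $S=\sum_ia_i$, the rescaled residuals are $\hat e_i-S\hat u_i/|\hat\bu|^2$. Since \eqref{Tn} is scale invariant,
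\begin{equation}\label{SD}
T_n=S/D,\qquad D=|\ba-S\bh| .
\end{equation}
The same quantities without projection are
$$
S_0=\sum_i\xi_i,\qquad h_i^0=u_i^2/|\bu|^2,\qquad D_0=|\bxi-S_0\bh^0| .
$$
Note that $|\bh|\le1$ and $|\bh^0|\le1$. Let $\kappa_1=\|UW\|_2$, $\kappa_2=\|VW\|_2$, $y_i=u_iW_i/\kappa_1$, $\tilde y_i=e_iW_i/(\kappa_2\sqrt n)$ and
$$
\Gamma=\Big(\sum_i\xi_i\Big)^2+\Big|\sum_iy_i\Big|^2+\Big|\sum_i\tilde y_i\Big|^2+\sum_i|y_i|^2+\sum_i|\tilde y_i|^2 .
$$
The variables $\xi$, $y$ and $\tilde y$ are centered, with second moments at most $2/n$. Hence $\E\Gamma\le10$.

\begin{Lemma}\label{center}
The event $\mathcal E=\{|\bxi|\ge1/2,\ |\bu|\ge1/2,\ \hat\Sigma\ge I_d/2\}$ satisfies $\PP(\mathcal E^c)\le C\eta_n$. On $\mathcal E$,
$$
|S-S_0|+|D-D_0|\le C\eta_n\Gamma .
$$
\end{Lemma}

\begin{proof}
The first claim follows from \eqref{lowtail}. On $\mathcal E$, every $\bv\in\R^n$ satisfies $(\Pi\bv)_i=n^{-1}W_i^T\hat\Sigma^{-1}\sum_kv_kW_k$. Therefore
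$$
|(\Pi\bv)_i|\le\frac2n|W_i|\,\Big|\sum_kv_kW_k\Big|,\qquad|\Pi\bv|^2\le\frac2n\Big|\sum_kv_kW_k\Big|^2 .
$$
We have $S-S_0=-\langle\Pi\bu,\Pi\be\rangle$ and $a_i-\xi_i=-u_i(\Pi\be)_i-e_i(\Pi\bu)_i+(\Pi\bu)_i(\Pi\be)_i$. It follows that
$$
|S-S_0|+|\ba-\bxi|\le C\kappa_1\kappa_2\Gamma/\sqrt n .
$$
For non zero vectors,
\begin{equation}\label{unit}
\Big|\frac{\bv}{|\bv|}-\frac{\bv_1}{|\bv_1|}\Big|\le\frac{2|\bv-\bv_1|}{|\bv|}.
\end{equation}
Squaring the coordinates is $2$-Lipschitz on the unit sphere, so $|\bh-\bh^0|\le4|\Pi\bu|/|\bu|\le C\kappa_1\sqrt{\Gamma/n}$. This is also true if $\hat\bu=0$, since then $\Pi\bu=\bu$. We conclude with $|D-D_0|\le|\ba-\bxi|+|S-S_0|+|S_0|\,|\bh-\bh^0|$.
\end{proof}

\subsection{Proof of Proposition \ref{SSP}}

By the union bound it suffices to treat one $j\in\M^*$, and we omit this index. We may assume that $n\ge b^2$. In this proof we replace $\sigma_n$ and $\nu_n$ by $1$ in \eqref{scaled}, which affects neither \eqref{lowtail} nor \eqref{SD}. The statistic in \eqref{rule} equals $\big|S+\sqrt n\,\vartheta|\hat\bu|^2\big|/D$, and $D\le|\ba|+|S|$. So, if the variable is not selected,
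\begin{equation}\label{miss}
\sqrt n\,|\vartheta|\,|\hat\bu|^2\le(1+\gamma)(|S|+|\ba|).
\end{equation}
Since $|\hat\bu|^2=|\bu|^2-n^{-1}(\sum_iu_i)^2$, the bound \eqref{lowtail} and Markov's inequality give $\PP(|\hat\bu|^2<1/8)\le Cb^2/n$.

As $u$, $e$ and $ue$ are centered, for all real numbers $t_1,\dots,t_n$,
$$
n\,\E\Big[\Big(\sum_it_iu_i\Big)^2\Big(\sum_it_ie_i\Big)^2\Big]=\sum_it_i^4+\|V\|_2^2\sum_{i\ne k}t_i^2t_k^2 .
$$
The choice $t_i=n^{-1/2}$ gives $\E(S-S_0)^2\le\kappa^2/n$. The choice $t_i=\ind_{i=1}-1/n$ gives $\E|\ba|^2\le1+2\kappa^2/n$. Thus $\E(|S|+|\ba|)^2\le C(1+\kappa^2/n)$, and Markov's inequality applied to \eqref{miss} ends the proof. \qed

\subsection{Proof of Proposition \ref{propFPR}}

For $j\notin\M^*$ we have $\tau_j=0$. Hence $\FPR(q)-q$ is the average over such $j$ of $\PP(|T_{n,j}|\ge\gamma)-\PP(|N|\ge\gamma)$. The upper bounds follow from \eqref{main2}, \eqref{third} and $\Delta_n^*\le2\Delta_n$. For the even function $g$ of Lemma \ref{test},
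\begin{equation}\label{parts}
\E g(T_n)-\E g(N)=\int_0^\infty g'(x)\big[\PP(|T_n|\ge x)-\PP(|N|\ge x)\big]\,dx .
\end{equation}
This function is the same for all $j$. Averaging \eqref{parts} over $j\notin\M^*$ gives
$$
c\,\bar\alpha_n-C\bar\eta_n\le\sup_q|\FPR(q)-q|\int_0^\infty|g'(x)|\,dx,
$$
which is the lower bound. \qed

\subsection{Proof of Lemma \ref{expansion}}\label{proofexp}

Changing $Y$ into $-Y$ changes the signs of $T_n$ and of the even polynomial $P_n$. As $\Phi+P_n\varphi$ is continuous, it is enough to consider $x\ge0$. Put $\omega=\alpha_n+\eta_n$ and $\lambda=1+x$. Then $\omega\ge n^{-1/2}$, and $m_k^2\le C\min(1,\omega)$ by \eqref{squares}. Below, $c_0$ is a sufficiently small numerical constant.

\subsubsection*{Step 1. Stochastic expansion of $T_n$}
Define $s=\sum_i\xi_i'$, $M=1+|s|$ and
\begin{gather*}
L_1=\sum_i\Big(\xi_i'^2-\frac1n\Big),\qquad L_2=\sum_i\Big(u_i'^2-\frac1n\Big),\qquad L_3=\sum_i\xi_i'u_i'^2,\\
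\Lambda=L_1^2+L_2^2+L_3^2+\sum_ir_i'^4+\eta_n\Gamma .
\end{gather*}
Let $\Lambda_I$ be the same expression with all sums, including those in $\Gamma$, restricted to $i\in I$. The summands of $L_1$, $L_2$ and $L_3$ have second moments at most $C\alpha_n/n$, and their means are $0$, $0$ and $m_2/n$. Therefore, whenever $f_i$ is a function of the $i$-th observation satisfying the conditions of Lemma \ref{weight} with a numerical $K$,
\begin{equation}\label{Lambda}
\E\Big[\Lambda_I\exp\Big|\sum_{i\in J}f_i\Big|\Big]\le C\omega\qquad\text{for all }I,J.
\end{equation}
This applies to $f_i=\xi_i'$. Since $n\PP(r>1)\le\alpha_n$, the event
$$
\mathcal B=\mathcal E\cap\{\max_ir_i\le1\}\cap\{M^4\Lambda\le c_0\}
$$
satisfies $\PP(\mathcal B^c)\le C\omega$. On $\mathcal B$ we have $S_0=s$ and
$$
D_0^2=1+L_1-\frac{2sL_3}{1+L_2}+\frac{s^2\sum_iu_i^4}{(1+L_2)^2}=1+L_1-2sL_3+O(M^2\Lambda).
$$
In particular $D_0^2=1+O(M\sqrt\Lambda)$. Lemma \ref{center} gives $S=s+O(\Lambda)$ and $D=D_0+O(\Lambda)$. Hence, on $\mathcal B$,
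\begin{equation}\label{Texp}
T_n=s-\frac s2L_1+s^2L_3+O(M^3\Lambda),\qquad|T_n-s|\le CM^2\sqrt\Lambda\le1 .
\end{equation}

Suppose that $\lambda^4\omega>c_0$, so that $e^{-x}\le C\omega$. By \eqref{Texp} and Lemma \ref{weight},
$$
\PP(T_n>x)\le C\omega+\PP(s>x-1)\le C\omega+Ce^{-x}.
$$
As $1-\Phi(x)+|P_n(x)|\varphi(x)\le Ce^{-x}$, the lemma holds for such $x$. From now on $\lambda^4\omega\le c_0$, which implies $n\ge\lambda^8/c_0^2\ge4$.

\subsubsection*{Step 2. A sum of independent variables adapted to $x$}
Let
$$
\ell_i=\Big(-\frac x2\xi_i^2+x^2\xi_iu_i^2\Big)\ind_{\lambda r_i\le1},\qquad f_i=\xi_i'+\ell_i+\frac x{2n},\qquad G=\sum_if_i .
$$
Considering separately $r\le1/\lambda$ and $1/\lambda<r\le1$, we find
$$
|\ell|\le C\min(r',\lambda r'^2),\qquad\ell=-\frac x2\xi'^2+x^2\xi'u'^2+O(\lambda^3r'^4),\qquad\xi'\ell=-\frac x2\xi'^3+O(\lambda^2r'^4).
$$
The second relation gives
\begin{equation}\label{Gexp}
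G=s-\frac x2L_1+x^2L_3+O(\lambda^3\Lambda).
\end{equation}
With \eqref{moments} it also gives $\mu:=\E G=m_1+x^2m_2+O(\lambda^3\omega)$. Thus $|\mu|\le C\lambda^2\sqrt\omega\le C$ and $|\E(\xi'+\ell)|\le C\lambda/n$. The first and third relations then give
$$
\varsigma^2:=\Var G=1-xm_3+O(\lambda^2\omega)\in[1/2,2].
$$
In particular, the $f_i$ satisfy the conditions of Lemma \ref{weight} with a numerical $K$.

Let $\zeta_i=(f_i-\E f)/\varsigma$. We have $|\xi'+\ell|\le Cr'$, $|(\xi'+\ell)^3-\xi'^3|\le C\lambda r'^4$ and $|\varsigma-1|\le C\lambda\sqrt\omega$. Therefore
$$
n\E\zeta^3=m_3+O(\lambda\omega),\qquad n\E\zeta^4\le C\omega,\qquad|\zeta|\le C_1\max(R,b)/\sqrt n,
$$
with a numerical $C_1$. Take $\theta=C_1b/\sqrt n\le C\omega$. If $\delta\le1/(4C_1^2)$, then
$$
n\E(\zeta^2\ind_{|\zeta|>\theta})\le C_1^2\,\E(R^2\ind_{R>b})\le1/4,
$$
so Lemma \ref{sums} applies. We use \eqref{edge} at the point
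$$
y=\frac{x-\mu}\varsigma=x-m_1-x^2m_2+\frac{x^2}2m_3+O(\lambda^3\omega).
$$
Here $|y-x|\le C\lambda^2\sqrt\omega\le1$. On $[x-1,x+1]$, the function $\varphi$ and its first three derivatives are $O(e^{-x})$, which absorbs all powers of $\lambda$. Taylor's formula yields
\begin{align}
\PP(G\le x)&=\Phi(x)+\Big(-m_1-x^2m_2+\frac{x^2}2m_3-\frac{x^2-1}6m_3\Big)\varphi(x)+O(\omega)\nonumber\\
&=\Phi(x)+P_n(x)\varphi(x)+O(\omega).\label{Glaw}
\end{align}

\subsubsection*{Step 3. Comparison of $T_n$ and $G$}
By \eqref{Lambda}, the event $\mathcal C=\{G>x,\ \lambda^4\Lambda>c_0\}$ has probability at most $C\lambda^4e^{-x}\E(e^G\Lambda)\le C\omega$. Consider an outcome in $\mathcal B\setminus\mathcal C$ for which exactly one of $T_n>x$ and $G>x$ holds.

If $T_n>x$, then $\lambda\le2M$ by \eqref{Texp}. So in both cases $\lambda^4\Lambda\le16c_0$, and \eqref{Gexp} gives $|G-s|\le C\lambda^2\sqrt\Lambda\le1$. Since $x$ lies between $T_n$ and $G$, we get $|s-x|\le1$. This implies $M\le2\lambda$ and $\lambda\le3+|G|$, and then $|s-x|\le C\lambda^2\sqrt\Lambda$. Subtracting \eqref{Gexp} from \eqref{Texp},
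\begin{equation}\label{window}
|G-x|\le|G-T_n|\le|s-x|\,|L_1|+|s^2-x^2|\,|L_3|+C\lambda^3\Lambda\le C(1+|G|)^3\Lambda .
\end{equation}

Split $\{1,\dots,n\}$ into three blocks $I_1,I_2,I_3$ of at least $n/6$ indices each, and let $G_j=\sum_{i\in I_j}f_i$. We have $|G|\le3\max_j|G_j|$ and $\Lambda\le9\max_k\Lambda_{I_k}$. Hence \eqref{window} implies that, for some $j,k\in\{1,2,3\}$,
$$
|G-x|\le C(1+|G_j|)^3\Lambda_{I_k}.
$$
For fixed $j$ and $k$, choose $l\notin\{j,k\}$ and condition on the observations outside $I_l$. The right hand side is then constant, and $G$ is a constant plus $\varsigma\sum_{i\in I_l}\zeta_i$. By \eqref{conc} and \eqref{Lambda}, the last event has probability at most
$$
C\,\E\big[(1+|G_j|)^3\Lambda_{I_k}\big]+C\theta\le C\omega .
$$
Summing over the nine pairs gives $|\PP(T_n\le x)-\PP(G\le x)|\le C\omega$. With \eqref{Glaw}, the lemma follows. \qed

\subsection{Proof of Lemma \ref{test}}\label{prooftest}

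For $z\in\R$ and $h\in[0,1]$, let
$$
T_{z,h}=\frac{N+z}{\sqrt{1+(z-h(N+z))^2}} .
$$
We shall see that this is the statistic obtained when one observation, with normalized product $z$ and leverage $h$, is added to an ideal Gaussian sample. Write $\bar z=\min(1,|z|)$.

\subsubsection*{Step 1. Construction of $g$}
We construct an even smooth function $g$, supported in $[-1/5,1/5]$, such that
\begin{equation}\label{positive}
\E g(T_{z,h})-\E g(N)\ge c\,(\bar z^4+h^2)\qquad\text{for all }z\in\R,\ h\in[0,1].
\end{equation}
Let $|x|\le1/5$. The map $w\mapsto w-x\sqrt{1+(z-hw)^2}$ is increasing, and its zero is
$$
w(x,z,h)=\frac{x\sqrt{1+z^2-x^2h^2}-x^2zh}{1-x^2h^2}.
$$
So $\PP(T_{z,h}\le x)=\Phi(w-z)$, and on $[-1/5,1/5]$ the density of $T_{z,h}$ is $f(x,z,h)=\varphi(w-z)\,\partial_xw$. We have $|w|\le(1+|z|)/4$ and $|\partial_xw|+|\partial_x^2w|\le C(1+|z|)$. Hence $f$ and $\partial_xf$ are bounded, uniformly in $(x,z,h)$. Put
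$$
k(x,z,h)=\tfrac12\big(f(x,z,h)+f(-x,z,h)\big)-\varphi(x).
$$
This function is smooth and even in $x$. It is also even in $z$, because $f(-x,z,h)=f(x,-z,h)$.

We first compute $k$ at $x=0$:
\begin{equation}\label{k0}
k(0,z,h)=\varphi(0)\Big(\sqrt{(1+z^2)e^{-z^2}}-1\Big)\le-c\,\bar z^4 .
\end{equation}
At $z=0$, with $t=x^2h^2$,
\begin{equation}\label{kh}
k(x,0,h)=\varphi(x)\Big[(1-t)^{-3/2}\exp\Big(-\frac{x^2t}{2(1-t)}\Big)-1\Big]\ge\varphi(x)(e^t-1)\ge\varphi(x)x^2h^2 .
\end{equation}
The same formula shows that $|\partial_xk(x,0,h)|\le Ch^2$.

At $h=0$ the distribution function is $\Phi(x\sqrt{1+z^2}-z)$. Its second derivative in $z$ at $z=0$ is $\varphi'(x)+x\varphi(x)=0$. Thus $\partial_z^2k(x,0,0)=0$ for all $x$, and consequently $\partial_z^2k(x,0,h)$ and $\partial_z^2\partial_xk(x,0,h)$ are $O(h)$. Using Taylor's formula and evenness for $|z|\le1$, and boundedness for $|z|>1$, we obtain
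\begin{equation}\label{kz}
|k(x,z,h)-k(x,0,h)|+|\partial_xk(x,z,h)-\partial_xk(x,0,h)|\le C(\bar z^2h+\bar z^4).
\end{equation}
In particular $|\partial_xk|\le C(\bar z^4+h^2)$.

By \eqref{kh}, \eqref{kz} and Young's inequality, $k(1/10,z,h)\ge ch^2-C\bar z^4$. In view of \eqref{k0}, there is a numerical $K>0$ such that
$$
k(1/10,z,h)-Kk(0,z,h)\ge c\,(\bar z^4+h^2).
$$
Let $\psi$ be an even smooth probability density supported in $[-l,l]$, with $l<1/10$, and set
$$
g(x)=\tfrac12\psi(x-1/10)+\tfrac12\psi(x+1/10)-K\psi(x).
$$
The left hand side of \eqref{positive} equals $\int g(x)k(x,z,h)\,dx$. It differs from $k(1/10,z,h)-Kk(0,z,h)$ by at most $C(1+K)l(\bar z^4+h^2)$. A small numerical $l$ gives \eqref{positive}. The function $g$ is now fixed, so constants depending on it are numerical.

\subsubsection*{Step 2. Reduction to a smooth function of a sum}
On the half plane $\{t\ge0\}$ minus the origin, $g(s/t)$ is a Lipschitz function of the direction of $(s,t)$, because it vanishes for $|s|\ge t/5$. On $\mathcal E$ we have $|S_0|+D_0\ge|\bxi|\ge1/2$. By \eqref{unit} and Lemma \ref{center},
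\begin{equation}\label{gg}
|g(T_n)-g(S_0/D_0)|\le C(|S-S_0|+|D-D_0|)\le C\eta_n\Gamma\qquad\text{on }\mathcal E .
\end{equation}
If $S=D=0$, the first inequality simply follows from the boundedness of $g$.

Let $\mathcal K=\{x\in\R^3;\ x_2^2\le x_3\le1\}$ and $J(x)=1-2x_1x_2+x_1^2x_3$. On $\mathcal K$ we have $0\le J\le(1+|x_1|)^2$, so $g(x_1/\sqrt J)=0$ when $|x_1|>1/4$. On the compact set $\mathcal K\cap\{|x_1|\le1/4\}$ we have $J\ge1/2$. Multiply $g(x_1/\sqrt J)$ by a smooth cutoff equal to $1$ on this compact set and compactly supported in $\{J>0\}$. This gives $H\in C_c^\infty(\R^3)$ with $H=g(x_1/\sqrt J)$ on $\mathcal K$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. For $t\in\R^5$, define
$$
F(t)=\chi(t_2)\chi(t_3)\,H\Big(\frac{t_1}{\sqrt{t_2}},\frac{t_4}{t_3\sqrt{t_2}},\frac{t_5}{t_3^2}\Big).
$$
Differentiating $F$ produces negative powers of $t_2,t_3\ge1/8$ and polynomials in the arguments of $H$. Since $H$ has compact support, $F$ and all its derivatives are bounded. Moreover,
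\begin{equation}\label{Fformula}
F(t)=g\bigg(\frac{t_1}{\sqrt{t_2-2t_1t_4/t_3+t_1^2t_5/t_3^2}}\bigg)\qquad\text{if }t_2,t_3\ge\frac14,\quad t_4^2\le t_2t_5,\quad t_5\le t_3^2 .
\end{equation}
Let $Q_i=(\xi_i,\xi_i^2,u_i^2,\xi_iu_i^2,u_i^4)$. On $\mathcal E$, the vector $\sum_iQ_i$ satisfies the conditions in \eqref{Fformula}, and $F(\sum_iQ_i)=g(S_0/D_0)$. By \eqref{gg},
\begin{equation}\label{gF}
\E g(T_n)=\E F\Big(\sum_iQ_i\Big)+O(\eta_n).
\end{equation}

\subsubsection*{Step 3. Lindeberg's replacement to second order}
Let $Q^*=(N/\sqrt n,1/n,1/n,0,0)$, and define the operators $\mathsf Af(t)=\E f(t+Q)$ and $\mathsf Bf(t)=\E f(t+Q^*)$. They commute with each other and with derivatives, and they do not increase the supremum norm. Let $\|f\|_{(k)}$ be the largest supremum norm of the derivatives of $f$ of order $0$ to $k$. Put $\rho=\alpha_n+|m_1|+|m_2|+|m_3|+1/n$.

Suppose that $\|f\|_{(4)}\le1$. On $\{r\le1\}$, Taylor's formula in $(\xi,u)$ gives
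$$
f(t+Q)=f(t)+\xi\,\partial_1f(t)+\xi^2\big(\tfrac12\partial_1^2+\partial_2\big)f(t)+u^2\partial_3f(t)+d_1(t)\xi^3+d_2(t)\xi u^2+O(r^4),
$$
where $d_1$ and $d_2$ are non random and bounded by $C$. The event $\{r>1\}$ has probability at most $\alpha_n/n$. With $\mathsf L=\frac12\partial_1^2+\partial_2+\partial_3$, the identities \eqref{moments} give $\mathsf Af=f+n^{-1}\mathsf Lf+O(\rho/n)$. Similarly $\mathsf Bf=f+n^{-1}\mathsf Lf+O(n^{-2})$, because the odd moments of $N$ vanish. Hence, for every $f$,
\begin{equation}\label{AB}
\|(\mathsf A-\mathsf B)f\|_{(0)}\le\frac{C\rho}n\|f\|_{(4)},\qquad\|f-\mathsf Bf\|_{(0)}\le\frac Cn\|f\|_{(4)} .
\end{equation}

Let $F_1=(\mathsf A-\mathsf B)F$. Applying \eqref{AB} to the derivatives of $F$ gives $\|F_1\|_{(4)}\le C\rho/n$. We have the identity
$$
\mathsf A^nF-\mathsf B^nF-n\mathsf B^nF_1=\sum_{k=0}^{n-1}\Big[\mathsf B^{n-1-k}(\mathsf A^k-\mathsf B^k)F_1+\mathsf B^{n-1}(F_1-\mathsf BF_1)\Big].
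$$
Since $\|(\mathsf A^k-\mathsf B^k)F_1\|_{(0)}\le k\|(\mathsf A-\mathsf B)F_1\|_{(0)}$, each term of the sum is $O(\rho^2/n)$ by \eqref{AB}.

We evaluate this identity at $t=0$. By \eqref{Fformula}, $\mathsf B^nF(0)=\mathsf B^{n+1}F(0)=\E g(N)$. With $h=u^2/(1+u^2)$, the same formula gives
$$
\mathsf A\mathsf B^nF(0)=\E F(N+\xi,1+\xi^2,1+u^2,\xi u^2,u^4)=\E g(T_{\xi,h}).
$$
Therefore
$$
\E F\Big(\sum_iQ_i\Big)-\E g(N)=n\big[\E g(T_{\xi,h})-\E g(N)\big]+O(\rho^2).
$$
Apply \eqref{positive} conditionally on $(\xi,u)$. As $\min(1,\xi^4)+h^2\ge\min(1,r^4)/4$, the first term on the right is at least $c\alpha_n$. By \eqref{squares}, $\rho^2\le C(\delta\alpha_n+\eta_n)$. Together with \eqref{gF}, this gives
$$
\E g(T_n)-\E g(N)\ge(c-C\delta)\alpha_n-C\eta_n .
$$
The lemma follows once $\delta\le c/(2C)$. \qed

\subsection{Proofs of the theorems and corollaries of Section \ref{sec2}}

\begin{proof}[Proof of Theorem \ref{main}]
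The function $P_n\varphi$ is even, so it cancels in $\PP(-x<T_n<x)$. Lemma \ref{expansion} therefore gives $\Delta_n^*\le C(\alpha_n+\eta_n)$. Lemma \ref{test} and \eqref{parts} give $\alpha_n\le C(\Delta_n^*+\eta_n)$. This proves \eqref{main2}.

All norms on the span of $\varphi$ and $x^2\varphi$ are equivalent, so $c\beta_n\le\sup|P_n\varphi|\le C\beta_n$. Lemma \ref{expansion} then gives
$$
\Delta_n\le C(\alpha_n+\beta_n+\eta_n),\qquad\beta_n\le C(\Delta_n+\alpha_n+\eta_n).
$$
Since $\Delta_n^*\le2\Delta_n$, we also have $\alpha_n\le C(\Delta_n+\eta_n)$, and \eqref{main1} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{BE}]
Let $l_n=\E[R^2\min(1,R/\sqrt n)]$. There is nothing to prove if $l_n>\delta$. Otherwise $b=\max(1,\sqrt n\,l_n/\delta)$ is at most $\sqrt n$, and $\E(R^2\ind_{R>b})\le\sqrt n\,l_n/b\le\delta$. We have $\alpha_n+|m_2|+|m_3|\le Cl_n$, and $|m_1|\le C\sqrt n\,\E(R\ind_{R>\sqrt n})\le Cl_n$. The first bound now follows from \eqref{main1}. For \eqref{third}, use $\sqrt n\,l_n\le\E|Z|^3+\E|U|^3$ and $\E|U|^3\ge1$.
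\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
Here the implied constants may depend on the law, and $\eta_n=O(n^{-1/2})$. Since
$$
n\PP(R>\sqrt n)\le\alpha_n=\frac4n\int_0^{\sqrt n}t^3\,\PP(R>t)\,dt,
$$
condition \eqref{tail} is equivalent to $\alpha_n=O(n^{-a})$. By Theorem \ref{main}, this proves item 1 and the necessity of \eqref{tail} in items 2 and 3.

Assume \eqref{tail}. Then $|m_1|\le C\sqrt n\,\E(R\ind_{R>\sqrt n})=O(n^{-a})$. If $a<1/2$, we also have $|m_2|+|m_3|\le Cn^{-1/2}\E_nR^3=O(n^{-a})$, which proves item 2. If $a=1/2$, then $\beta_n=O(n^{-1/2})$ if and only if $m_2$ and $m_3$ are $O(n^{-1/2})$. This means that the two truncated moments in item 3 are bounded along $t=\sqrt n$. They are then bounded for all $t$, because $\E(R^3\ind_{\sqrt n<R\le\sqrt{n+1}})=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multiple}]
Lemmas \ref{expansion} and \ref{test} were proved in the general setting of Subsection \ref{norm}, and Theorem \ref{main} uses nothing else. For Corollary \ref{iff}, it remains to check that $\pi_n=O(n^{-1/2})$ for a fixed law. Choose $t$ such that $\E(WW^T\ind_{|W|\le t})\ge\frac34I_d$. Chebyshev's inequality for the entries of $n^{-1}\sum_iW_iW_i^T\ind_{|W_i|\le t}$ gives $\pi_n=O(1/n)$.
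\end{proof}

\end{document}
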